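# Parallel extragradient methods without viscosity: an integrability criterion and a memory lower bound for outer approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hieu's parallel extragradient–viscosity methods solve a variational inequality for a strongly monotone Lipschitz operator $F$ over the common solutions of equilibrium and fixed point problems. They need a vanishing step size, which the earlier hybrid (outer approximation) method for $F=I-u$ does not. For continuously differentiable $F$ on a real Hilbert space, we determine when outer approximations with boundedly many half-spaces can replace the viscosity step under Hieu's assumptions. This is possible exactly when $F$ is integrable, meaning that $F'(x)$ is symmetric on $F(x)^\perp$ whenever $F(x)\ne0$. Two half-spaces then suffice. For every other such $F$, we construct one discontinuous, demiclosed, quasi-nonexpansive mapping on which every way of keeping or aggregating boundedly many half-spaces fails. We also construct two affine nonexpansive mappings on which the usual two-half-space rule diverges from every start other than the solution. A window of past half-spaces that grows, however slowly, restores strong convergence.

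## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For a bifunction $f:C\times C\to\mathbb R$, write $EP(f,C)=\{x\in C: f(x,y)\ge0\ \forall y\in C\}$. Given bifunctions $f_1,\dots,f_N$ and mappings $S_1,\dots,S_M:C\to C$, put
$$\Omega=\Big(\bigcap_i EP(f_i,C)\Big)\cap\Big(\bigcap_j Fix(S_j)\Big).$$
Let $F:H\to H$ be $\eta$-strongly monotone and $L$-Lipschitz.

**Problem 1.** Find $x^*\in\Omega$ such that $\langle F(x^*),y-x^*\rangle\ge0$ for all $y\in\Omega$.

For $F=I-u$, Hieu, Muu and Anh [7] solved this problem by a parallel hybrid method. Extragradient and Mann steps produce a point $\bar u_n$, and the next iterate is the projection of $u$ onto $C\cap C_n\cap Q_n$, where
$$C_n=\{v:\|\bar u_n-v\|\le\|x_n-v\|\},\qquad Q_n=\{v:\langle F(x_n),v-x_n\rangle\ge0\}.\tag{1}$$
Hieu [6] discarded these half-spaces and covered general $F$. Between the extragradient point $\bar z_n$ and the Mann step, he inserted the viscosity step
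$$t_n=\bar z_n-\alpha_nF(\bar z_n),\qquad \alpha_n\to0,\quad\sum\alpha_n=\infty .$$

This step has a cost. Suppose that $F(x^*)\ne0$ and that $x^*$ is interior to every $Fix(S_j)$, as in the test problem of [6]. Eventually $x_{n+1}=t_n$, so
$$\alpha_n\|F(\bar z_n)\|\le\|x_{n+1}-x^*\|+\|x_n-x^*\|.$$
The errors are therefore not summable for any admissible $\{\alpha_n\}$. The hybrid step has no such obstruction. For $f(x,y)=x(y-x)$, $S=I$ and $F(x)=x-1$ on $\mathbb R$, for example, it converges geometrically.

The sets (1) make sense for every $F$. It is thus natural to try to improve the theorems of [6] by setting $\alpha_n=0$ and solving the variational inequality for $F$ on $C\cap C_n\cap Q_n$, or on another simple set containing $\Omega$.

When $F$ is a gradient, this idea works, because the potential increases along the iterates. It goes back to Haugazeau [5] and was developed for general outer approximations by Combettes [2]; see also [1, 11]. The shrinking projection method [15] keeps all past half-spaces. The half-space methods of [3] allow general $F$ but retain a vanishing step. Asymmetry is known to cause cycling of particular methods on particular problems, such as principal pivoting [14] and the Frank–Wolfe method [4]. We know of no earlier characterization of the admissible operators, and of no lower bound covering all ways of discarding and aggregating half-spaces.

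In this paper we prove the following, under the assumptions of [6] on the data and for $F$ of class $C^1$.

* If $F$ is integrable (Definition 2), every run of the outer approximation scheme in Algorithm 1 converges strongly. For any $F$, a window of past half-spaces whose length tends to infinity suffices (Theorem 1).
* If $F$ is not integrable, then for each constant relaxation parameter there is a single problem on which every run with boundedly many half-spaces stays away from $x^*$ (Theorem 2). Its mapping is discontinuous, as [6] allows.
* If $F$ is not integrable, the rule $C_n\cap Q_n$ already fails for two affine nonexpansive mappings, from every start other than $x^*$ (Theorem 3).

Every $C^1$ operator on the plane is integrable. In dimension at least three, an affine $F$ is integrable only if its linear part is self-adjoint, so any nonzero skew part causes failure.

Sec. 2 contains the geometric tools, and Sec. 3 the algorithm and the three theorems. Sec. 4 gives explicit cycles for projections onto half-spaces.

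## 2 Preliminaries

**Definition 1.** A mapping $S:C\to C$ with $Fix(S)\neq\emptyset$ is *$\beta$-demicontractive*, $0\le\beta<1$, if
$$\|Sx-p\|^2\le\|x-p\|^2+\beta\|x-Sx\|^2\qquad(x\in C,\ p\in Fix(S)).$$
It is *quasi-nonexpansive* if this holds with $\beta=0$. It is *demiclosed at zero* if $w_n\rightharpoonup w$ and $Sw_n-w_n\to0$ imply $Sw=w$.

A bifunction $f$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. It is *Lipschitz-type* with constants $c_1,c_2>0$ if
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2 .$$

The operator $F$ is a bijection of $H$. After a translation **we assume $F(0)=0$**. Put
$$\kappa=\frac L\eta,\qquad Q(x)=\{v:\langle F(x),v-x\rangle\ge0\},\qquad \nu(x)=\frac{F(x)}{\|F(x)\|}\quad(x\ne0).$$
For a nonempty closed convex set $D$, let $\operatorname{sol}(D)$ be the solution of the variational inequality for $F$ on $D$. It is the unique $x\in D$ with $D\subset Q(x)$. All balls $B(x,r)$ are open.

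**Definition 2.** Let $F$ be $C^1$. Denote by $G$ the open set of points $x\ne0$ at which the form $\langle F'(x)\,\cdot,\cdot\rangle$ is not symmetric on $F(x)^\perp$. We call $F$ *integrable* if $G=\emptyset$.

This is the Frobenius condition. It holds for gradients multiplied by positive $C^1$ functions, and it always holds if $\dim H\le2$. If $\dim H\ge3$, any two vectors lie in some $F(x)^\perp$ with $x\neq0$. A linear $F$ is then integrable exactly when it is self-adjoint.

For $y\ne0$ and $m>0$, put
$$\xi(y,m)=\operatorname{sol}\{v:\langle y,v\rangle\ge m\}.$$
This point is characterized by $\langle y,\xi\rangle=m$ and $F(\xi)=sy$ for some $s>0$. In particular, $x=\xi(\nu(x),\langle\nu(x),x\rangle)$ for every $x\ne0$.

The map $\xi$ plays the role of a demand function in consumer theory. Lemma 2 below adapts the integrability argument of Hurwicz and Uzawa [9], and Lemma 3 is a discrete form of Ville's cycles [8].

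**Lemma 1.**

(i) For $x,x'\ne0$,
$$\|x-x'\|\le\kappa|\langle\nu(x),x-x'\rangle|+\kappa\|x'\|\,\|\nu(x)-\nu(x')\|.$$

(ii) If $\|y\|=1$, then $m\le\|\xi(y,m)\|\le\kappa m$ and $\|\xi(y,m)-\xi(y,m')\|\le\kappa|m-m'|$.

(iii) If $F$ is $C^1$, so is $\xi$. Let $P$ be the orthogonal projection onto $y^\perp$, and let $A=PF'(\xi)|_{y^\perp}$. Then
$$\Sigma v:=D_y\xi\,v+\langle v,\xi\rangle\,\partial_m\xi=sA^{-1}Pv .$$
If $\|y\|=1$ and $v\perp y$, then $\langle\Sigma v,v\rangle\ge m\|v\|^2/\kappa^2$.

*Proof.* (i) Take the inner product of
$$F(x)-F(x')=(\|F(x)\|-\|F(x')\|)\nu(x)+\|F(x')\|(\nu(x)-\nu(x'))$$
with $x-x'$, and use strong monotonicity and Lipschitz continuity.

(ii) We have $m=\langle y,\xi\rangle\le\|\xi\|$ and $\eta\|\xi\|^2\le\langle F(\xi),\xi\rangle=\|F(\xi)\|m\le L\|\xi\|m$. The second assertion follows from (i).

(iii) Each $F'(x)$ is coercive, so $F^{-1}$ is $C^1$. The number $s$ solves $\langle y,F^{-1}(sy)\rangle=m$, and the left side has positive derivative in $s$. Hence $s$ and $\xi$ are $C^1$.

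Differentiate $\langle y,\xi\rangle=m$ and $F(\xi)=sy$ in the direction $(v,\langle v,\xi\rangle)$. This gives $\Sigma v\perp y$ and $A\Sigma v=sPv$. For the last assertion, use $\langle A^{-1}v,v\rangle\ge\eta\|v\|^2/L^2$ and $s\ge\eta\|\xi\|\ge\eta m$. ∎

**Lemma 2.** Let $F$ be integrable. Let $Y=\{y:\langle y,b\rangle>0\}$ with $b\ne0$, and let $Y_1$ be the set of unit vectors in $Y$. For every $y_0\in Y$ and $m_0>0$, there is a $C^1$ function $\varphi:Y\to(0,\infty)$ with $\varphi(y_0)=m_0$ and
$$\nabla\varphi(y)=\xi(y,\varphi(y)).\tag{2}$$
Any positive solutions $\varphi,\tilde\varphi$ of (2) have the following properties for $y,y'\in Y_1$.

(i) $\varphi(y)\le e^{\kappa\pi}\varphi(y')$.

(ii) If $(\tilde\varphi-\varphi)(y')\ge0$, then $0\le(\tilde\varphi-\varphi)(y)\le e^{\kappa\pi}(\tilde\varphi-\varphi)(y')$.

(iii) $\varphi(y)\ge\langle y,\nabla\varphi(y')\rangle+\dfrac{\inf_{Y_1}\varphi}{2\kappa^2}\|y-y'\|^2$.

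*Proof.* For $y\in Y$, put $h=y-y_0$ and solve
$$\dot m=\langle h,\xi(y_0+th,m)\rangle,\qquad m(0)=m_0.$$
By Lemma 1(ii), $|\dot m|$ is at most a constant times $m$. So the solution exists and stays positive on $[0,1]$. Set $\varphi(y)=m(1)$.

Let $m_v(t)$ be the derivative of $m(t)$ with respect to $y$ in the direction $v$, and put $w=m_v-t\langle v,\xi\rangle$. Differentiation gives
$$\dot w=\langle h,\partial_m\xi\rangle w+t\big(\langle h,\Sigma v\rangle-\langle v,\Sigma h\rangle\big),\qquad w(0)=0 .$$
By integrability and Lemma 1(iii), $\Sigma$ is self-adjoint. Thus $w=0$, which at $t=1$ is (2).

Now join $y'$ to $y$ by a unit-speed great-circle arc $\gamma:[0,T]\to Y_1$, where $T<\pi$. By Lemma 1(ii), both $g=\varphi\circ\gamma$ and $g=(\tilde\varphi-\varphi)\circ\gamma$ satisfy $|\dot g|\le\kappa|g|$. Gronwall's inequality gives (i) and (ii).

Finally, put $x(t)=\nabla\varphi(\gamma(t))$. Then $\dot x=\Sigma\dot\gamma\perp\gamma$ and $y=\cos(T-t)\gamma+\sin(T-t)\dot\gamma$. Therefore
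$$\frac d{dt}\langle y,x(t)\rangle=\sin(T-t)\langle\Sigma\dot\gamma,\dot\gamma\rangle\ge\sin(T-t)\frac{\inf_{Y_1}\varphi}{\kappa^2}.$$
Integration gives (iii), since $\langle y,x(T)\rangle=\varphi(y)$ and $1-\cos T=\frac12\|y-y'\|^2$. ∎

**Lemma 3.** Every neighbourhood of a point $v\in G$ contains distinct points $v_0=v,v_1,\dots,v_{q-1}$ such that, with $v_q=v_0$,
$$\langle F(v_i),v_{i+1}-v_i\rangle>0\qquad(0\le i<q).$$

*Proof.* Put $T=F'(v)$, and choose $e_1,e_2\perp F(v)$ with $\langle Te_1,e_2\rangle>\langle Te_2,e_1\rangle$. The curve $w(t)=(\cos t-1)e_1+(\sin t)e_2$ satisfies
$$\int_0^{2\pi}\langle Tw,\dot w\rangle\,dt=\pi\big(\langle Te_1,e_2\rangle-\langle Te_2,e_1\rangle\big)>0 .$$
For large $q$, the points $w_i=w(2\pi i/q)$ therefore satisfy $\sigma:=\sum_{i<q}\langle Tw_i,w_{i+1}-w_i\rangle>0$. Define
$$h_0=0,\qquad h_{i+1}=h_i+\sigma/q-\langle Tw_i,w_{i+1}-w_i\rangle,$$
so that $h_q=0$. Put $v_i=v+rw_i+r^2h_iF(v)/\|F(v)\|^2$. As $r\downarrow0$,
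$$\langle F(v_i),v_{i+1}-v_i\rangle=r^2\sigma/q+o(r^2).$$
Any sufficiently small $r$ gives the result. ∎

## 3 Main results

We take Algorithm 1 of [6] with $\alpha_n=0$ and append a general outer approximation step.

**Algorithm 1.**

**Initialization.** Choose a closed convex set $D_{-1}$ with $\Omega\subset D_{-1}\subset C$, by default $D_{-1}=C$. Put $x_0=\operatorname{sol}(D_{-1})$.

**Step 1.** For $i=1,\dots,N$, compute in parallel
$$y_n^i=\operatorname*{argmin}_{y\in C}\{\rho f_i(x_n,y)+\tfrac12\|x_n-y\|^2\},\qquad z_n^i=\operatorname*{argmin}_{y\in C}\{\rho f_i(y_n^i,y)+\tfrac12\|x_n-y\|^2\}.$$
Let $\bar z_n$ be a point $z_n^i$ furthest from $x_n$.

**Step 2.** For $j=1,\dots,M$, compute in parallel $u_n^j=(1-\beta_n^j)\bar z_n+\beta_n^jS_j\bar z_n$. Let $\bar u_n$ be a point $u_n^j$ furthest from $\bar z_n$.

**Step 3.** With $C_n,Q_n$ as in (1), choose any closed convex set $D_n$ such that
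$$D_{n-1}\cap C_n\subset D_n\subset C\cap C_n\cap Q_n.\tag{3}$$
Put $x_{n+1}=\operatorname{sol}(D_n)$.

**Remark 1.** Sets satisfying (3) exist because $D_{n-1}\subset Q_n$. We call the largest choice, $D_n=C\cap C_n\cap Q_n$, the *two-half-space rule*. The smallest choice keeps every cut. Intermediate choices include sliding windows, deletion of inactive constraints, and aggregation of constraints. A *run* is any sequence of permitted choices. These choices may be random or may use complete knowledge of the problem.

We assume $\Omega\ne\emptyset$ and retain the hypotheses of [6].

**Condition 1.** Each $f_i$ is pseudomonotone and Lipschitz-type with constants $c_1,c_2$, and $f_i(x,x)=0$. Moreover, $f_i(\cdot,y)$ is weakly sequentially upper semicontinuous, and $f_i(x,\cdot)$ is convex and subdifferentiable on $C$.

**Condition 2.** Each $S_j$ is $\beta$-demicontractive and demiclosed at zero.

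**Condition 3.** $0<\rho<\min\{\frac1{2c_1},\frac1{2c_2}\}$ and $0<a\le\beta_n^j<\frac{1-\beta}2$.

Then $\Omega$ is closed and convex, and $x^*=\operatorname{sol}(\Omega)$. We use three known estimates.

**Lemma 4** ([6, Lemmas 1, 4 and 5]; see also [12, 13]). For $p\in EP(f_i,C)$, $y\in C$ and $p'\in Fix(S_j)$:

(i) $\|z_n^i-p\|^2\le\|x_n-p\|^2-(1-2\rho c_1)\|y_n^i-x_n\|^2-(1-2\rho c_2)\|z_n^i-y_n^i\|^2$.

(ii) $\rho f_i(y_n^i,y)\ge\langle y_n^i-x_n,y_n^i-z_n^i\rangle-\rho c_1\|y_n^i-x_n\|^2-\rho c_2\|z_n^i-y_n^i\|^2+\langle z_n^i-x_n,z_n^i-y\rangle$.

(iii) $\|u_n^j-p'\|^2\le\|\bar z_n-p'\|^2-\|u_n^j-\bar z_n\|^2$.

**Lemma 5.** Every run is well defined, with $\Omega\subset D_n$, and has the following properties.

(i) $\eta\|x_n-x^*\|^2\le\langle F(x^*),x^*-x_n\rangle$. In particular, $\{x_n\}$ is bounded.

(ii) If $\bar u_n-x_n\to0$ along a sequence of indices, then $x_n\to x^*$ along that sequence.

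(iii) $\|\bar u_n-x_n\|\le2\|v-x_n\|$ for every $v\in C_n$, in particular for $v=x_{n+1}$.

*Proof.* Put $c_0=\frac12\min\{1-2\rho c_1,1-2\rho c_2\}$. For $p\in\Omega$, Lemma 4 gives
$$\|\bar u_n-p\|^2\le\|x_n-p\|^2-c_0\|\bar z_n-x_n\|^2-\|\bar u_n-\bar z_n\|^2.\tag{4}$$
Thus $\Omega\subset C_n$, and $\Omega\subset D_n$ by induction. Strong monotonicity and $x^*\in Q_n$ give (i). The triangle inequality gives (iii).

Along the sequence in (ii), inequality (4) yields $\bar z_n-x_n\to0$ and $\bar u_n-\bar z_n\to0$. These are the furthest points and $\beta_n^j\ge a$. Hence $z_n^i-x_n\to0$ and $S_j\bar z_n-\bar z_n\to0$ for all $i,j$. By Lemma 4(i), also $y_n^i-x_n\to0$.

Lemma 4(ii), weak upper semicontinuity and demiclosedness now place every weak cluster point $p$ in $\Omega$. Since $\langle F(x^*),x^*-p\rangle\le0$, part (i) gives strong convergence. ∎

**Theorem 1.** Let Conditions 1–3 hold and $\Omega\neq\emptyset$. A run of Algorithm 1 converges strongly to $x^*$ in each of the following cases.

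(a) $F$ is $C^1$ and integrable.

(b) There are integers $k_n\to\infty$ with $D_n\subset C_m\cap Q_m$ for $\max\{0,n-k_n\}\le m\le n$. Here $F$ need not be differentiable.

*Proof.* **Case (a).** By Lemma 5, it suffices to prove $x_{n+1}-x_n\to0$. This is clear if every $x_n$ is zero. Otherwise $x_n\ne0$ for all $n\ge n_0$, because $0\notin Q(x)$ when $x\ne0$.

Put $\nu_n=\nu(x_n)$. Then $\langle\nu_n,x^*\rangle\ge\langle\nu_n,x_n\rangle>0$, so Lemma 2 applies with $b=x^*$. Let $\varphi_n$ solve (2) with $\varphi_n(\nu_n)=\langle\nu_n,x_n\rangle$. Then $\nabla\varphi_n(\nu_n)=x_n$, and Lemma 2(iii) gives
$$\Delta_n:=(\varphi_{n+1}-\varphi_n)(\nu_n)\ge\langle\nu_n,x_{n+1}-x_n\rangle+\frac{\inf_{Y_1}\varphi_{n+1}}{2\kappa^2}\|\nu_{n+1}-\nu_n\|^2 .\tag{5}$$
Both terms on the right are nonnegative, since $x_{n+1}\in Q_n$. By Lemma 2(ii), the sequence $\{\varphi_n\}$ is nondecreasing on $Y_1$. By Lemma 2(i), $\inf_{Y_1}\varphi_{n_0}>0$. For a fixed $y\in Y_1$, the same two statements give
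$$\sum_{n\ge n_0}\Delta_n\le e^{\kappa\pi}\sup_n\varphi_n(y)\le e^{2\kappa\pi}\sup_n\|x_n\|<\infty .$$
By (5), $\langle\nu_n,x_{n+1}-x_n\rangle\to0$ and $\nu_{n+1}-\nu_n\to0$. Lemma 1(i) completes this case.

**Case (b).** We use a dyadic tree argument in the manner of James [10]. Let $R$ bound $\|x_n\|$ and $\|F(x_n)\|$. Fix $\varepsilon>0$ and an integer $d>4R^4/(\eta^2\varepsilon^4)$. For large $n$,
$$x_j\in C_i\cap Q_i\qquad\text{whenever } n-2^d<i<j\le n .$$

Suppose that these $2^d$ points have mutual distances at least $\varepsilon$. For indices $l<i\le j$ in this range,
$$\langle F(x_i),x_j-x_l\rangle\ge\langle F(x_i),x_i-x_l\rangle\ge\langle F(x_i)-F(x_l),x_i-x_l\rangle\ge\eta\varepsilon^2 .$$
So the means of the iterates over the two halves of any dyadic block are at least $\eta\varepsilon^2/R$ apart. By the parallelogram law, the average squared norm of the block means increases by at least $(\eta\varepsilon^2/2R)^2$ at each of the $d$ bisections. That average cannot exceed $R^2$, which contradicts the choice of $d$.

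Thus $\|x_j-x_i\|<\varepsilon$ for some such $i<j$, and Lemma 5(iii) gives $\|\bar u_i-x_i\|<2\varepsilon$. Letting $\varepsilon$ decrease slowly with $n$, we obtain indices $i_n<n$ with $x_n\in Q_{i_n}$ and $\bar u_{i_n}-x_{i_n}\to0$. Lemma 5(ii) gives $x_{i_n}\to x^*$. Finally,
$$\eta\|x_n-x_{i_n}\|^2\le\langle F(x_n),x_n-x_{i_n}\rangle\le\langle F(x_n),x^*-x_{i_n}\rangle\to0 .\qquad∎$$

We turn to the lower bound. The construction nests the cycles of Lemma 3, placing a much smaller cycle at each vertex of a larger one. The next lemma shows that one stored half-space cannot obstruct both scales.

**Lemma 6.** Let $v\ne0$ and $V=B(v,r)$. Let $V'$ be a bounded set with $\inf_{w\in V'}\langle\nu(v),w-v\rangle>0$. For all sufficiently small $\varepsilon>0$, the sets
$$B=B(v,\varepsilon),\qquad K=V\cap\bigcap_{t\in B}Q(t)$$
have the following properties.

(i) Every closed half-space containing $K$ contains $B$ or $V'$. In particular, $V'\subset Q(t)$ for all $t\in B$.

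(ii) If $D$ is closed and convex and $K\subset D\subset Q(t)$ for some $t\in B$, then $\operatorname{sol}(D)\in V$.

*Proof.* Write $\nu=\nu(v)$ and $c=1+2Lr/\|F(v)\|$, and assume $c\varepsilon<r/2$. For $t\in B$ and $\|z\|<r$,
$$\langle F(t),v+z-t\rangle\ge\|F(v)\|(\langle\nu,z\rangle-\varepsilon)-2Lr\varepsilon .$$
Hence $v+z\in K$ whenever $\|z\|<r$ and $\langle\nu,z\rangle\ge c\varepsilon$.

(i) Suppose that $\{v+z:\langle g,z\rangle\ge s\}$, with $\|g\|=1$, contains $K$ but not $B$. Then $s>-\varepsilon$. Testing the points $z=c\varepsilon\nu$ and $z=c\varepsilon\nu+\frac r4(\nu-g)$ gives
$$s\le c\varepsilon,\qquad\|g-\nu\|^2\le8(c+1)\varepsilon/r .$$
For small $\varepsilon$, these bounds imply $\langle g,w-v\rangle\ge s$ on $V'$. For $t\in B$, the half-space $Q(t)$ contains $K$ and has $t$ on its boundary. It does not contain $B$, so it contains $V'$.

(ii) Let $x=\operatorname{sol}(D)$ and $w=v+c\varepsilon\nu\in D$. Since $x\in Q(t)$ and $w\in Q(x)$,
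$$\eta\|x-t\|^2\le\langle F(x),x-t\rangle\le\langle F(x),w-t\rangle\le(\|F(t)\|+L\|x-t\|)(c+1)\varepsilon .$$
Thus $\|x-v\|\to0$ uniformly as $\varepsilon\to0$. ∎

**Lemma 7.** Let $B\subset G$ be a ball with centre $v$, and let $k\ge0$ be an integer. There are a set $Z\subset B$ and a map $\psi:Z\to B$ with the following properties.

(i) The function $\langle\nu(\psi(x)),\psi(x)-x\rangle$ is bounded below on $Z$ by a positive constant.

(ii) Let $D_{-1}\supset B$. Let $D_0,\dots,D_n$ be nonempty intersections of closed half-spaces, each having at most $k$ defining half-spaces that do not contain $B$. Put $x_{l+1}=\operatorname{sol}(D_l)$. Suppose that $x_1,\dots,x_n\in Z$ and
$$D_{l-1}\cap Q(t_l)\subset D_l\subset Q(t_l)\qquad(0\le l\le n),$$
where $t_0=v$ and $t_l=\psi(x_l)$ for $l\ge1$. Then $x_{n+1}\in Z$.

*Proof.* We use induction on $k$. For $k=0$, the hypotheses of (ii) would give $B\subset D_0\subset Q(v)$, which is impossible. So $Z=\emptyset$ works.

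Let $k\ge1$. Take a cycle $v_0=v,\dots,v_{q-1}$ in $B$ from Lemma 3, with indices read modulo $q$. By monotonicity, also $\langle F(v_{i+1}),v_{i+1}-v_i\rangle>0$. Choose $r>0$ such that the balls $V_i=B(v_i,r)$ are disjoint subsets of $B$ and
$$\langle\nu(v_i),v_{i+1}-v_i\rangle\ge2r,\qquad\langle\nu(v_{i+1}),v_{i+1}-v_i\rangle\ge2r .$$
Lemma 6, applied to $V_i$ and $V'=V_{i+1}$, gives sets $B_i\subset V_i$ and $K_i$. Let $(Z_i,\psi_i)$ be given by the induction hypothesis for $B_i$ and $k-1$. Define
$$Z=\bigcup_iV_i,\qquad\psi=\psi_i\ \text{ on }Z_i,\qquad\psi=v_{i+1}\ \text{ on }V_i\setminus Z_i .$$
Property (i) follows from the induction hypothesis and the choice of $r$.

To prove (ii), say that *phase $i$* starts at round $l_0$ if $D_{l_0-1}\supset V_i$ and $t_{l_0}=v_i$. It ends at the first round $l_1\ge l_0$ with $x_{l_1+1}\notin Z_i$. Phase $0$ starts at round $0$.

In every round $l$ of phase $i$ we have $t_l\in B_i$. Hence $D_l\supset K_i$, and $x_{l+1}\in V_i\subset Z$ by Lemma 6(ii). It remains to show that if phase $i$ ends at $l_1<n$, then phase $i+1$ starts at $l_1+1$.

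By the induction hypothesis, some $D_l$ with $l_0\le l\le l_1$ has at least $k$ defining half-spaces that do not contain $B_i$. Each of them contains $K_i$, so each contains $V_{i+1}$ by Lemma 6(i). They also exhaust the allowance of $k$ half-spaces not containing $B$. All remaining defining half-spaces therefore contain $B\supset V_{i+1}$. Thus $D_l\supset V_{i+1}$.

The later cuts of the phase contain $V_{i+1}$ by Lemma 6(i), so $D_{l_1}\supset V_{i+1}$. Finally, $x_{l_1+1}\in V_i\setminus Z_i$ gives $t_{l_1+1}=v_{i+1}$. ∎

In Theorems 2 and 3 we take $C=H$, $N=1$ and $f_1=0$. Then Condition 1 holds and $\bar z_n=x_n$.

**Theorem 2.** Let $F$ be $C^1$ and not integrable, and let $0<\lambda<\frac12$. There is a quasi-nonexpansive mapping $S:H\to H$, demiclosed at zero and with $Fix(S)=\{p\}$, that has the following property.

Consider any run of Algorithm 1 with $M=1$, $S_1=S$, $\beta_n^1=\lambda$ and $D_{-1}=H$. If there is a $k$ such that every $D_n$ is an intersection of at most $k$ closed half-spaces, then
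$$\inf_n\|x_n-p\|>0 .$$

*Proof.* Choose $p\in G$. Put $e=\nu(p)$ and
$$s_k=(1-\lambda/4)^k\langle e,p\rangle,\qquad r_k=\lambda s_k/16,\qquad v_0=0,\qquad v_k=\xi(e,s_0-s_k)\quad(k\ge1).$$
Then $\langle e,p-v_k\rangle=s_k$ and $s_k-s_{k+1}=4r_k$. Also $\nu(v_k)=e$ for $k\ge1$, and $v_k\to p$ by Lemma 1(ii).

Let $V_k=B(v_k,r_k)$ and $V_k'=\bigcup_{l>k}V_l$. On $V_k'$ we have $\langle e,\cdot-v_k\rangle\ge3r_k$. In particular, the balls $V_k$ are disjoint. For $k\ge1$, apply Lemma 6 to $V_k,V_k'$ to obtain $B_k=B(v_k,\varepsilon_k)$ and $K_k$. Take $\varepsilon_k$ so small that also
$$2\varepsilon_k\le\lambda\langle\nu(t),p-x\rangle\qquad(t,x\in B_k).\tag{6}$$

For all large $k$ we have $v_k\in G$. Whenever this holds, require $B_k\subset G$ and take $(Z_k,\psi_k)$ from Lemma 7 for $B_k$ and $k$. For the other $k$, put $Z_k=\emptyset$. Let $\psi=\psi_k$ on $Z_k$ and $\psi=v_{k+1}$ on $V_k\setminus Z_k$. Define
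$$d(x)=\langle\nu(\psi(x)),\psi(x)-x\rangle,\qquad
Sx=\begin{cases}x+\dfrac{2d(x)}\lambda\,\nu(\psi(x)),&x\in\bigcup_kV_k,\\[1mm] p,&\text{otherwise.}\end{cases}$$

**Claim 1.** *$S$ is quasi-nonexpansive and demiclosed at zero, and $Fix(S)=\{p\}$.*

On $V_k\setminus Z_k$ we have $3r_k\le d\le5r_k$. Together with Lemma 7(i), this shows that $d$ has a positive lower bound on each $V_k$. Since $p$ lies in no $V_k$, we get $Fix(S)=\{p\}$.

For $x\in V_k$, the inequality $\|Sx-p\|\le\|x-p\|$ is equivalent to
$$d(x)\le\lambda\langle\nu(\psi(x)),p-x\rangle .$$
On $Z_k$ this follows from (6). On $V_k\setminus Z_k$ it follows from $5r_k\le\lambda(s_k-r_k)$.

If $Sw_n-w_n\to0$, then $w_n$ visits each $V_k$ only finitely often. The balls $V_k$ shrink to $p$, and $Sw-w=p-w$ outside them. Hence $w_n\to p$, which proves demiclosedness.

**Claim 2.** *A run with boundedly many half-spaces stays in finitely many of the balls $V_k$.*

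For $x_n\in\bigcup_kV_k$ we have $\bar u_n=x_n+2d(x_n)\nu(\psi(x_n))$, so
$$C_n=Q(\psi(x_n)).$$
Say that *stage $k$* starts at round $n$ if $\psi(x_n)=v_k$ and $D_{n-1}\supset V_k\cup V_k'$. It ends when a subsequent iterate first lies outside $Z_k$. Since $x_0=0$ and $D_{-1}=H$, stage $1$ starts at round $0$.

During stage $k$, all cuts have the form $Q(t)$ with $t\in B_k$. By (3) and Lemma 6, the sets $D_n$ contain $K_k\cup V_k'$, and the new iterates lie in $V_k$. Therefore stage $k+1$ starts as soon as stage $k$ ends.

Choose $k$ so large that $v_k\in G$ and that $k$ bounds the number of half-spaces in the run. By Lemma 7(ii), stage $k$ never ends if it is reached. All iterates thus lie in $V_0\cup\dots\cup V_k$, and $\|x_n-p\|\ge s_k-r_k>0$. ∎

For the two-half-space rule, affine data already cause divergence.

**Theorem 3.** Let $F$ be $C^1$ and not integrable, and let $0<a<\frac12$. There are affine nonexpansive mappings $S_1,S_2:H\to H$ with $\Omega=\{p\}$, $p\ne0$, that have the following property.

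Take any $\beta_n^j\in[a,\frac12)$ and any run of the two-half-space rule with $x_0\ne p$. Then $\{x_n\}$ has no strong limit and does not converge weakly to $p$.

*Proof.* Choose $p\in G$ and put $e=\nu(p)$. Let $P$ and $A$ be as in Lemma 1(iii) at $p$. Put
$$\Sigma_0=A^{-1}P,\qquad\tau=\partial_m\xi(e,\langle e,p\rangle),$$
so that $\langle e,\tau\rangle=1$.

Since $p\in G$, there is a two-dimensional subspace $E$ on which $\langle\Sigma_0\,\cdot,\cdot\rangle$ is not symmetric. Let $\Pi$ be the orthogonal projection onto $E$. After a small perturbation of $E$, we have $\Pi\tau\ne0$. Moreover $e\notin E$, because $\Sigma_0e=\Sigma_0^*e=0$. The form is therefore positive definite on $E$, and
$$\Pi\Sigma_0|_E=B_0-\omega J,$$
where $B_0$ is symmetric positive definite, $\omega>0$, and $J$ is one of the two right-angle rotations of $E$. With $|w|_*^2=\langle B_0^{-1}w,w\rangle$, this gives
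$$\langle B_0^{-1}w,\Pi\Sigma_0Jw\rangle=\omega|w|_*^2\qquad(w\in E).\tag{7}$$
Choose $b$ with $\|\Sigma_0Jw\|\le(b-1)|w|_*$ on $E$. Fix $\Lambda>\max\{2b/\omega,\ \|\tau\|/|\Pi\tau|_*\}$, and define the cone
$$\mathcal K=\{\zeta:\|\zeta\|\le\Lambda|\Pi\zeta|_*\}.$$

Let $v$ be the unit vector along $e-\Pi e$, so that $\langle e,v\rangle>0$. Let $\Pi'$ be the orthogonal projection onto $(E\oplus\mathbb Rv)^\perp$. Take a small $\theta>0$, to be fixed in Claim 4, and put $\delta=\theta^2-\theta^4$. Define $S_jx=x+g_j(x-p)$, where
$$g_1(\zeta)=\big((\cos\theta-1)I+(\sin\theta)J\big)\Pi\zeta-\delta\Pi'\zeta,\qquad g_2(\zeta)=-\delta\langle e,\zeta\rangle e .$$
Both mappings are nonexpansive. Their fixed point sets are $p+\mathbb Rv$ and $p+e^\perp$, so $\Omega=\{p\}$. For small $\theta$,
$$\|g_1(\zeta)-\theta J\Pi\zeta\|\le\theta^2\|\zeta\|,\qquad\|g_1(\zeta)\|\ge\delta\|\zeta-\langle v,\zeta\rangle v\|.\tag{8}$$

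By Lemma 5, either kind of convergence in the statement implies $\zeta_n:=x_n-p\to0$. Assume this for a contradiction. If index $j$ is selected at step $n$, write $g=g_j(\zeta_n)$. Then
$$C_n=\{x:\langle g,x-x_n\rangle\ge\tfrac12\beta_n^j\|g\|^2\}.$$
The optimality conditions on $C_n\cap Q_n$ read
$$F(x_{n+1})=\mu_nF(x_n)+\gamma_ng,\qquad\mu_n,\gamma_n\ge0,\tag{9}$$
with complementary slackness.

**Claim 1.** *For all $n\ge1$, $\langle F(x_n),p-x_n\rangle>0$. In particular, $\zeta_n\ne0$.*

If $x_n\ne p$, then $g\ne0$, and $p$ is interior to $C_n$ by (4). We have $\gamma_n>0$, since otherwise $x_{n+1}=\operatorname{sol}(Q_n)=x_n\notin C_n$. Take the inner product of (9) with $p-x_{n+1}$. By complementary slackness, the first term on the right is nonnegative and the second is positive. The claim follows by induction.

**Claim 2.** *Index $2$ is selected infinitely often.*

Otherwise only index $1$ is selected from some $n_0\ge1$ on. By Claim 1, $p'=p-tv\in Q_{n_0}$ for some $t>0$. Since $p'\in Fix(S_1)$, induction gives $p'\in C_n\cap Q_n\subset Q_{n+1}$ for all $n\ge n_0$. In the limit, $\langle F(p),-tv\rangle\ge0$. This contradicts $\langle e,v\rangle>0$.

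**Claim 3.** *If $n$ is large and index $2$ is selected, then $\zeta_{n+1}\in\mathcal K$.*

Put $h=\langle e,\zeta_n\rangle$, which is negative by Lemma 5(i). The selection rule and (8) give $\|\zeta_n-\langle v,\zeta_n\rangle v\|\le|h|/a$. Since $\langle e,v\rangle>0$, it follows that $\|\zeta_n\|=O(|h|)$.

Now $C_n=\{x:\langle e,x-p\rangle\ge h'\}$, where $h'=(1-\frac12\beta_n^j\delta)h$ with $j=2$. Hence
$$x':=\operatorname{sol}(C_n)=\xi(e,\langle e,p\rangle+h')=p+h'(\tau+o(1)).$$
For large $n$,
$$\langle F(x_n),x'-x_n\rangle\ge\|F(p)\|(h'-h)-L\|\zeta_n\|\|x'-x_n\|\ge\tfrac12a\delta\|F(p)\||h|-O(h^2)>0 .$$
Thus $x'\in Q_n$, and so $x_{n+1}=x'$. The choice of $\Lambda$ proves the claim.

**Claim 4.** *For sufficiently small $\theta$, depending only on the objects chosen above and on $a$, the following holds. If $n$ is large and $\zeta_n\in\mathcal K$, then $\zeta_{n+1}\in\mathcal K$ and $|\Pi\zeta_{n+1}|_*\ge|\Pi\zeta_n|_*$.*

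Put $w=\Pi\zeta_n\ne0$. By (8),
$$\|g_1(\zeta_n)-\theta Jw\|\le\Lambda\theta^2|w|_*,\qquad\|g_2(\zeta_n)\|\le\Lambda\theta^2|w|_* .$$
For small $\theta$, index $1$ is therefore selected. Moreover, $g/\|g\|$ stays away from $e$, because $e\notin E$. As $\nu(x_{n+1})\to e$, equation (9) forces $\mu_n>0$ for large $n$. Hence $\Delta:=x_{n+1}-x_n$ is orthogonal to $F(x_n)$.

The orthogonal projections $P_n$ onto $F(x_n)^\perp$ converge to $P$ in operator norm. Applying $P_n$ to (9) gives
$$P_n\big(F(x_{n+1})-F(x_n)\big)=\gamma_nP_ng .$$
Here $F(x_{n+1})-F(x_n)=F'(p)\Delta+o(\|\Delta\|)$ and $P\Delta=\Delta+o(\|\Delta\|)$. Inverting $A$, we obtain $\Delta=\gamma_n(\Sigma_0g+o(\|g\|))$. That is,
$$\Delta=t(\Sigma_0Jw+r),\qquad t=\gamma_n\theta>0,\qquad\|r\|\le(\|\Sigma_0\|\Lambda\theta+o(1))|w|_* .$$

Fix $\theta$ so small that $\|r\|\le|w|_*$ and $|\Pi r|_*\le\frac\omega2|w|_*$ for large $n$. By (7) and the Cauchy–Schwarz inequality for $|\cdot|_*$,
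$$|\Pi\zeta_{n+1}|_*\ge(1+t\omega/2)|w|_* .$$
Also
$$\|\zeta_{n+1}\|\le(\Lambda+tb)|w|_*\le\Lambda(1+t\omega/2)|w|_* .$$
These two estimates prove the claim.

By Claims 1–4, $|\Pi\zeta_n|_*$ is eventually positive and nondecreasing. This contradicts $\zeta_n\to0$. ∎

**Remark 2.** The same divergence occurs for two monotone equilibrium problems, with $M=1$ and $S_1=I$. Take $\rho=1$ and $f_i(x,y)=\langle T_i(x-p),y-x\rangle$, where
$$T_1=-\theta J\Pi+\theta^2\Pi',\qquad T_2=\theta^2\langle e,\cdot\rangle e .$$
Condition 1 holds with $c_1=c_2=\theta/2$. The extragradient displacements are $g_i=T_i^2-T_i$. Thus $g_2$ is unchanged, and $g_1$ still satisfies (8). The proof applies with $1$ in place of $\beta_n^j$.

Theorems 1–3 combine as follows.

**Corollary 1.** For a strongly monotone Lipschitz operator $F$ of class $C^1$, the following statements about problems satisfying Conditions 1–3 with $\Omega\ne\emptyset$ are equivalent.

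(i) $F$ is integrable.

(ii) On every problem, every run converges strongly to $x^*$.

(iii) On every problem with $C=D_{-1}=H$, some run with boundedly many half-spaces converges strongly to $x^*$.

(iv) For $C=D_{-1}=H$, $f_1=0$ and every pair of affine nonexpansive mappings, the two-half-space rule converges strongly to $x^*$.

## 4 A numerical example

The experiments in [6] use projections onto half-spaces with $\beta_n^j=\frac14$. Such constraints can also produce cycles, for a suitable $F$ and a suitable initial set. In this section $C=H=\mathbb R^M$ and $f_1=0$. Coordinates $x[j]$ are indexed modulo $M$, and $U$ is the shift $(Ux)[j]=x[j-1]$.

First take $M=3$, $F=\frac12(I+U)$ and $\beta_n^j=\frac14$. Let $S_j$ be the projection onto $\{x:x[j]\ge31\}$. Then $x^*=(31,31,31)$. Start from $x_0=(-1,5,3)$, with $D_{-1}=Q(x_0)\supset\Omega$. We find $F(x_0)=(1,2,4)$ and $\bar u_0=(7,5,3)$, so
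$$C_0=\{x[0]\ge3\},\qquad Q_0=\{x[0]+2x[1]+4x[2]\ge21\}.$$
The point $(3,-1,5)$ lies on both boundaries, and
$$F(3,-1,5)=(4,1,2)=\tfrac12(1,2,4)+\tfrac72(1,0,0).$$
It is therefore $x_1$. By symmetry, the two-half-space rule produces the cycle
$$(-1,5,3)\to(3,-1,5)\to(5,3,-1)\to(-1,5,3).$$

In higher dimensions the asymmetry can be made arbitrarily small.

**Proposition 1.** Let $M\ge3$ be odd and $0<\lambda<\frac12$. There are a linear strongly monotone $F$ with $\|F-I\|=O(1/\log M)$, a number $\ell$, and an initial half-space $D_{-1}\supset\Omega$ with the following property. The two-half-space rule, applied with $\beta_n^j=\lambda$ to the projections onto $\{x:x[j]\ge\ell\}$, has period $M$.

*Proof.* Write $M=2R+1$, and put
$$W=\sum_{m=1}^R\frac{U^{-m}-U^m}{m},\qquad F=(I+\varepsilon W)^{-1}.$$
The matrix $W$ is skew, commutes with $U$, and annihilates $\mathbf 1=(1,\dots,1)$. Its norm is bounded independently of $M$, because the partial sums of $\sum\sin(mt)/m$ are uniformly bounded. Thus $F$ is strongly monotone and $\|F-I\|=O(\varepsilon)$.

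For $q>1$, put $y[j]=q^j/(q-1)$ for $0\le j<M$, and $x=(I+\varepsilon W)y$. With $e_0$ the first coordinate vector,
$$F(x)=y,\qquad Uy=q^{-1}y+be_0\quad\text{for some } b>0,\tag{10}$$
and
$$\langle y,Ux-x\rangle=-\tfrac12\|Uy-y\|^2-\varepsilon\langle Wy,Uy-y\rangle.\tag{11}$$

As $q\downarrow1$, the vector $y-y[0]\mathbf 1$ tends to $s=(0,1,\dots,M-1)$. For this vector,
$$Us-s=Me_0-\mathbf 1,\qquad(Ws)[j]=2R-M\sum_{\min\{j,M-1-j\}<m\le R}\frac1m .$$
Hence, for $q$ near $1$, expression (11) vanishes at a value $\varepsilon=\varepsilon(q)$ that tends to
$$\frac{R}{M\sum_{m\le R}1/m-2R}=O(1/\log M).$$
With this choice, the limit of $x[j]-x[0]$ is at least $j$. Fix $q$ so close to $1$ that $\varepsilon$ is at most twice its limit and $x[0]$ is the unique smallest coordinate of $x$. Put
$$\ell=x[0]+\tfrac2\lambda\big(x[M-1]-x[0]\big).$$

At $x$, the furthest-point rule selects coordinate $0$, and the cut is $\{v:v[0]\ge x[M-1]\}$. The point $Ux$ lies on the boundary of this cut and on that of $Q(x)$. By (10), it is the next iterate. Symmetry then gives $x_n=U^nx$.

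It remains to check that $D_{-1}=Q(x)$ contains $\Omega$. Put $\sigma=\langle y,\ell\mathbf 1-x\rangle$. Using (10) and the vanishing of (11),
$$\sigma=\langle Uy,\ell\mathbf 1-Ux\rangle=q^{-1}\sigma+b(\ell-x[M-1]).$$
Since $\ell>x[M-1]$, we get $\sigma>0$. All coordinates of $y$ are positive, so $\Omega\subset Q(x)$. ∎

## 5 Concluding

For $C^1$ operators, the vanishing step in the methods of [6] can be exchanged for outer approximations with boundedly many half-spaces exactly when $F$ is integrable. Otherwise the number of stored half-spaces must be unbounded on some problems, and a window growing arbitrarily slowly is enough on all of them. The viscosity methods of [6] converge on every counterexample above. They therefore solve strictly more problems than the bounded-memory hybrid step, in addition to having cheaper iterations.

The lower bound concerns the scheme (3), not all algorithms, and the mapping in Theorem 2 is discontinuous. We do not know whether some rule with boundedly many half-spaces converges for all nonexpansive data. Theorem 3 shows that the usual rule does not.
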